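\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage{indentfirst}

\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\def\beginproof{\par\noindent {\bf Proof.}\ \ }
\def\endproof{\hskip .5cm \rule{2.2mm}{2.2mm} \vskip .5cm}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathscr X}
\newcommand{\Y}{\mathscr Y}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Restoring directional quasi-/pseudo-normality by reformulation:
constructions and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider systems $P(x)\in\Lambda$ near a solution, where $P$ is $C^1$ and
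$\Lambda$ is a finite union of convex polyhedra. We ask how far directional
quasi-/pseudo-normality reaches when the system may be rewritten. First we
show that every metrically subregular system of this form can be made free of
nonzero abnormal multipliers, and hence pseudo-normal, by adding finitely many
polyhedra to $\Lambda$. Neither $P$ nor the local solution set is changed. Then
we prove lower bounds for all $C^1$ reformulations, with any number of
constraints and of auxiliary variables, provided that the auxiliary variables
can be chosen as Lipschitz functions on the solution set. For each $n$ we give a
metrically subregular system of $2n+2$ sign constraints and $n$ quadratic
equations that needs exactly $n+1$ polyhedra to become directionally
pseudo-normal, and exactly $n$ complementarity pairs to become a directionally
quasi-normal complementarity system. Conversely, $m$ pairs suffice for every
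metrically subregular $C^1$ system of $m$ inequalities and any number of
equations. If $P$ must be kept, exponentially many polyhedra can be necessary
for directional pseudo-normality.
\end{abstract}

\section{Introduction}

This paper concerns systems of the form
\begin{equation}\label{GS}
P(x)\in\Lambda .
\end{equation}
Throughout, $\X$ and $\Y$ are Euclidean spaces with fixed orthonormal
coordinates, $P:\X\to\Y$ is $C^1$ near a solution $\bar x$, and $\Lambda$ is a
union of finitely many convex polyhedra, called its \emph{pieces}. Systems of
equations and inequalities have one piece. Complementarity and
Karush--Kuhn--Tucker (KKT) systems with $q$ complementarity pairs have $2^q$
pieces. With $S:=P^{-1}(\Lambda)$, the system is \emph{metrically subregular}
at $\bar x$ with constant $\kappa$ if
\[
\dist(x,S)\le\kappa\dist(P(x),\Lambda)\qquad\mbox{for all $x$ near $\bar x$.}
\]

The classical sufficient condition for this error bound is the no nonzero
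abnormal multiplier constraint qualification (NNAMCQ), which characterizes
metric regularity \cite{RW}. Bai, Ye and Zhang \cite{BYZ} introduced directional
pseudo-normality, directional quasi-normality and a weak sufficient condition
for metric subregularity (WSCMS). Their results give the chain
\begin{equation}\label{chain}
\begin{aligned}
&\mbox{NNAMCQ}\Longrightarrow\mbox{pseudo-normality}
\Longrightarrow\mbox{directional pseudo-normality}\\
&\Longrightarrow\mbox{directional quasi-normality}
\Longrightarrow\mbox{WSCMS}\Longrightarrow\mbox{metric subregularity}.
\end{aligned}
\end{equation}
Gfrerer's first- and second-order sufficient conditions (see \cite{GK}) also
imply directional pseudo-normality. The two directional normality conditions
were found independently by Benko, \v Cervinka and Hoheisel \cite{BCH}, and Mao
and Ye \cite{MY} have given versions in Asplund spaces. For equations and
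inequalities, quasi-normality is not necessary for the error bound \cite{MT}.
A relaxed form of it is necessary and sufficient when the derivatives are
locally Lipschitz \cite{AHPS}.

These results take the pair $(P,\Lambda)$ as given. When a condition fails,
however, one may try to rewrite the system. Lu \cite{Lu} showed that under the
constant rank condition a system of equations and inequalities can be rewritten
locally so that the Mangasarian--Fromovitz condition, which is NNAMCQ for such
systems, holds. Andreani, da Rosa and Secchin \cite{ADS} studied reformulations
that delete constraints or turn inequalities into equations, with an arbitrary
constraint qualification as the target. Their constrained constant rank of the
subspace component condition is described in \cite{AHDS} as the weakest known
condition that guarantees a Mangasarian--Fromovitz reformulation.

Our purpose is to find out how far the conditions in (\ref{chain}) reach when
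general reformulations are allowed, and at what cost. A reformulation, or
\emph{description}, may use any $C^1$ functions and any auxiliary variables that
can be chosen as Lipschitz functions of $x\in S$ (Definition \ref{desc}). All
results are local.

\begin{itemize}
\item[(A)] \emph{The chain collapses.} Every metrically subregular system
(\ref{GS}) satisfies NNAMCQ after finitely many polyhedra are added to
$\Lambda$, with the same $P$ and the same solutions (Theorem \ref{collapse}).
If $\Lambda$ is convex and $N$ vectors generate the cone of abnormal
multipliers, then $N+1$ pieces suffice (Theorem \ref{convex}).

\item[(B)] \emph{The bound $N+1$ cannot be improved.} For every $N$ there is
such a system, with quadratic data, all of whose directionally pseudo-normal
descriptions have at least $N+1$ pieces. The same lower bound holds for
directional quasi-normality if the pieces are products of intervals
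(Theorem \ref{lower}). If $P$ is kept, a system of $2n+2$ inequalities may need
at least $2^{n-1}$ pieces to become directionally pseudo-normal
(Proposition \ref{exp}).

\item[(C)] \emph{Linearly many complementarity pairs are necessary and
sufficient.} A metrically subregular system of $m$ inequalities and any number
of equations has a pseudo-normal complementarity description with $m$ pairs.
At least $\lfloor m/2\rfloor-1$ pairs can be necessary, even for directional
quasi-normality (Theorems \ref{mpairs} and \ref{npairs}).
\end{itemize}

For a small instance of (A), take $P(x)=(x_1,x_1x_2)$, $\Lambda=\{0\}$ and
$\bar x=0$. Directional quasi-normality fails. Replacing $\Lambda$ by
$\{y:|y_1|\le|y_2|\}$ creates no new solutions near $0$, and NNAMCQ then holds.

Thus, once unions of polyhedra are admitted, no rank assumption is needed for a
regular reformulation. In the other direction, the lower bounds show that in the
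worst case directional pseudo-normality saves no piece over NNAMCQ. Our examples
for (B) and (C) satisfy WSCMS with a single piece. Bounding the size of all
formulations of a set is in the spirit of Yannakakis \cite{Y}, although the
argument here is different.

Section 2 contains definitions and three elementary lemmas. We prove (A) in
Section 3 and (B) in Section 4. Section 5 contains (C), together with a KKT
system that is covered by (A) but violates WSCMS.

\section{Preliminaries and auxiliary results}

We write $T_\Lambda(s)$, $\widehat N_\Lambda(s)$ and $N_\Lambda(s)$ for the
tangent, regular normal and limiting normal cones \cite{RW}. The directional
normal cone $N_\Lambda(s;v)$ consists of all limits of vectors
$\zeta^k\in\widehat N_\Lambda(s+\tau_kv^k)$ with $\tau_k\downarrow0$ and
$v^k\to v$. It is empty unless $v\in T_\Lambda(s)$. We put $t_+:=\max\{t,0\}$
and $\supp\zeta:=\{l:\zeta_l\ne0\}$. A \emph{box} is a product of closed
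intervals, which may be unbounded or single points.

Let $A:=\nabla P(\bar x)$. An \emph{abnormal multiplier} is an element of
$N_\Lambda(P(\bar x))\cap\ker A^*$, and NNAMCQ says that $0$ is the only one.
For $C^1$ data the other conditions in (\ref{chain}) read as follows.

\begin{defn}\label{normality}
{\rm(see \cite[Theorem 3.1 and Definition 4.1]{BYZ})}
Consider $u\ne0$, a nonzero $\zeta\in N_\Lambda(P(\bar x);Au)\cap\ker A^*$, and
sequences $\tau_k\downarrow0$ and $(u^k,s^k,\zeta^k)\to(u,P(\bar x),\zeta)$ with
$\zeta^k\in\widehat N_\Lambda(s^k)$. Put $x^k:=\bar x+\tau_ku^k$ and
$r^k:=P(x^k)-s^k$.
\begin{itemize}
\item[(a)] Directional pseudo-normality holds if there are no such data with
$\langle\zeta,r^k\rangle>0$ for all $k$.
\item[(b)] Directional quasi-normality holds if there are no such data with
$\zeta_lr^k_l>0$ for all $k$ and all $l\in\supp\zeta$.
\item[(c)] WSCMS holds if there are no such data with $x^k\notin S$,
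$r^k/\tau_k\to0$ and $r^k/\|r^k\|\to\zeta$.
\end{itemize}
Pseudo-normality is condition (a) with an arbitrary nonzero abnormal multiplier
$\zeta$ and an arbitrary sequence $x^k\to\bar x$.
\end{defn}

\begin{defn}\label{desc}
{\rm(descriptions)}
Let $\bar x\in S\subseteq\X$. A description of $S$ at $\bar x$ is a system
$Q(x,\nu)\in\Gamma$ of the form (\ref{GS}), together with a solution
$\bar w=(\bar x,\bar\nu)$, such that
\begin{itemize}
\item[(a)] every solution $(x,\nu)$ near $\bar w$ has $x\in S$;
\item[(b)] on a neighborhood of $\bar x$ in $S$ there is a Lipschitz map
$\nu(\cdot)$ with $\nu(\bar x)=\bar\nu$ and $Q(x,\nu(x))\in\Gamma$.
\end{itemize}
The variable $\nu$ may be absent. Conditions on a description are understood to
hold at $\bar w$. We speak of a box description if all pieces of $\Gamma$ are
boxes, and of a complementarity description with $q$ pairs if
\[
\Gamma=\{0\}^{m_1}\times\R_-^{m_2}\times\Omega^q,\qquad
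\Omega:=\{(a,b)\in\R^2_+:ab=0\}.
\]
\end{defn}

Condition (b) admits slack variables, and variables that stand for products,
maxima or absolute values. Box descriptions include complementarity descriptions
and, more generally, the ortho-disjunctive systems of \cite{BCH}.

We use the following standard facts about a finite union $\Lambda$ of convex
polyhedra and a point $s\in\Lambda$.
\begin{itemize}
\item[(F1)] The cone $K:=T_\Lambda(s)$ is the union of the tangent cones to the
pieces containing $s$, and $\Lambda$ coincides with $s+K$ near $s$. Hence
$\widehat N_K(s')=\widehat N_\Lambda(s+hs')$ for $s'\in K$ and small $h>0$.
\item[(F2)] The cone $\widehat N_\Lambda(s)$ is the intersection of the normal
cones to these pieces, so it is convex and polyhedral. Only finitely many
tangent and regular normal cones occur as $s$ varies.
\item[(F3)] If the pieces are cones and $\zeta\in\widehat N_\Lambda(s)$, then
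$\langle\zeta,s\rangle=0$. If they are also boxes, then $\widehat N_\Lambda(s)$
is a box and $\zeta_ls_l=0$ for every $l$.
\end{itemize}
We also use Hoffman's bound \cite{H}: for each matrix $B$ there is a constant
$C$ such that $\dist(v,\{d:Bd\le b\})\le C\|(Bv-b)_+\|$ for all $v$ and all $b$
for which this set is nonempty. In particular, for a convex polyhedral cone $K$
and a linear map $A$ there is $C$ with $\dist(v,A^{-1}K)\le C\dist(Av,K)$ for
all $v$.

\begin{lemma}\label{correct}
Let $K\subseteq\Y$ be closed and $A:\X\to\Y$ linear, and equip the spaces with
any norms $|\cdot|$. Suppose that for every $y$ there is $d$ with $y+Ad\in K$
and $|d|\le L\dist(y,K)$. Then every limiting normal $\zeta$ to $K$ satisfies
$|\zeta|_*\le L|A^*\zeta|_*$ in the dual norms.
\end{lemma}
\beginproof
Let $\zeta\in\widehat N_K(s)$ and $|v|=1$. For $h>0$ choose $d_h$ with
$s+hv+Ad_h\in K$ and $|d_h|\le Lh$. Then $\langle\zeta,hv+Ad_h\rangle\le o(h)$,
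so $\langle\zeta,v\rangle\le L|A^*\zeta|_*$. The resulting inequality passes to
limits of regular normals.
\endproof

\begin{lemma}\label{separate}
Let $K$ be a finite union of convex polyhedral cones and $A$ a linear map. If
$c$ is orthogonal to $\widehat N_K(s)\cap\ker A^*$ for every $s\in K$, then
$c\in K+\rge A$.
\end{lemma}
\beginproof
The set $K+\rge A$ is a finite union of polyhedra, hence closed. Let $s+Ad$,
with $s\in K$, be a point of it nearest to $c$, and put $\zeta:=c-s-Ad$.
Optimality in $s$ and in $d$ gives $\zeta\in\widehat N_K(s)$ and $A^*\zeta=0$.
By (F3), $\|\zeta\|^2=\langle\zeta,c\rangle=0$.
\endproof

The last lemma is a familiar kind of estimate; compare the characterizations of
the error bound in \cite{AHPS}.

\begin{lemma}\label{estimate}
Let $\Lambda$ be convex and let (\ref{GS}) be metrically subregular at $\bar x$
with constant $\kappa$. For every $\varepsilon>0$ there is a neighborhood $U$ of
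$\bar x$ such that
\[
\langle\zeta,P(x)-s\rangle\le
\kappa\big(\|A^*\zeta\|+\varepsilon\|\zeta\|\big)\dist(P(x),\Lambda)
\]
for all $x\in U$, $s\in\Lambda$ and $\zeta\in N_\Lambda(s)$. In particular WSCMS
holds.
\end{lemma}
\beginproof
Let $x'\in S$ be nearest to $x$. Since $\langle\zeta,P(x')-s\rangle\le0$, for
$x$ near $\bar x$ we have
\[
\langle\zeta,P(x)-s\rangle\le\langle\zeta,P(x)-P(x')\rangle
\le(\|A^*\zeta\|+\varepsilon\|\zeta\|)\|x-x'\|.
\]
This proves the estimate. For data as in Definition \ref{normality} it gives
$\langle\zeta^k,r^k\rangle\le o(\|r^k\|)$, which excludes
$r^k/\|r^k\|\to\zeta$.
\endproof

\section{Removing abnormal multipliers by adding polyhedra}

In this section we enlarge $\Lambda$ in such a way that $P$ misses the added
part. The enlargement is the same for all maps with a given value, derivative
and subregularity constant at $\bar x$. In Theorem \ref{collapse} and its proof,
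$|\cdot|$ is the maximum norm, and all distances and the constant $\kappa$ refer
to it.

\begin{thm}\label{collapse}
Let $\Lambda$ be a finite union of convex polyhedra, $\bar y\in\Lambda$,
$A:\X\to\Y$ linear and $\kappa>0$. There is a finite union of convex polyhedra
$\Lambda_\kappa\supseteq\Lambda$, depending only on these data, with the
following properties.
\begin{itemize}
\item[(a)] $\|\zeta\|_1\le32\kappa\|A^*\zeta\|_1$ for all
$\zeta\in N_{\Lambda_\kappa}(\bar y)$.
\item[(b)] Let $P$ be any $C^1$ map with $P(\bar x)=\bar y$ and
$\nabla P(\bar x)=A$ for which (\ref{GS}) is metrically subregular at $\bar x$
with constant $\kappa$. Then $P^{-1}(\Lambda_\kappa)$ and $P^{-1}(\Lambda)$
coincide near $\bar x$.
\end{itemize}
\end{thm}
\beginproof
Assume $\bar x=0$ and $\bar y=0$. Put $K:=T_\Lambda(0)$ and
$\delta:=1/(4\kappa)$, and define
\begin{align*}
\rho(y)&:=\dist(y,K),&
\beta(y)&:=\min_d\{\rho(y+Ad)+\delta|d|\},\\
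\eta(y)&:=\big(\beta(y)-\tfrac12\rho(y)\big)_+,&
\theta(y)&:=\sup_d\{\eta(y+Ad)-\tfrac\delta4|d|\}.
\end{align*}
Here $\beta$ and $\theta$ are Lipschitz envelopes of Pasch--Hausdorff type
\cite[Chapter 9]{RW}, taken along $A$. The function $\eta$ is positive where no
short linearized step reduces the residual enough.

The minimum in $\beta$ is attained. Thus $0\le\beta\le\rho$, and $\beta$
vanishes exactly on $K$. The functions $\rho$ and $\beta$ are positively
homogeneous and $1$-Lipschitz, so $\eta$ is positively homogeneous and
$\frac32$-Lipschitz.

\emph{Step 1: if $P$ is as in (b), then $\eta\circ A=0$, and $\theta(P(x))=0$
for $x$ near $0$.} Choose $r>0$ so small that for $|x|,|x'|\le4r$ we have
$\dist(P(x),\Lambda)=\rho(P(x))$, $\dist(x,S)\le\kappa\rho(P(x))$ and
\[
|P(x')-P(x)-A(x'-x)|\le\tfrac\delta6|x'-x|.
\]
Let $|x|\le2r$ and let $x'\in S$ be nearest to $x$. Then $|x'|\le4r$, and the
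choice $d=x'-x$ gives
\[
\beta(P(x))\le\tfrac76\delta|x'-x|\le\tfrac12\rho(P(x)).
\]
So $\eta(P(x))=0$ for $|x|\le2r$. By homogeneity,
$\eta(Ad)=\lim_{h\downarrow0}\eta(P(hd))/h=0$ for every $d$.

Now let $|x|\le r$ and $|P(x)|\le\delta r/6$. If $|d|\le r$, then
\[
\eta(P(x)+Ad)\le\eta(P(x+d))+\tfrac32\cdot\tfrac\delta6|d|=\tfrac\delta4|d|.
\]
If $|d|>r$, then
$\eta(P(x)+Ad)\le\eta(Ad)+\frac32|P(x)|\le\frac\delta4|d|$. Hence
$\theta(P(x))=0$.

\emph{Step 2: the set $\Lambda_\kappa$.} If $\eta\circ A\ne0$, then by Step 1
there is no $P$ as in (b), and we take $\Lambda_\kappa:=\Y$. Otherwise
$\theta(0)=0$. Being a supremum of $\frac32$-Lipschitz functions, $\theta$ is
then finite and $\frac32$-Lipschitz. The definitions also give
$\theta\ge\eta\ge0$ and
\begin{equation}\label{along}
|\beta(y+Ad)-\beta(y)|\le\delta|d|,\qquad
|\theta(y+Ad)-\theta(y)|\le\tfrac\delta4|d|.
\end{equation}
Put
\[
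f:=\beta-2\theta,\qquad K_\kappa:=\{y:f(y)\le0\},\qquad
\Lambda_\kappa:=\Lambda\cup K_\kappa .
\]
The function $f$ is $4$-Lipschitz. Since $K\subseteq K_\kappa$, the set
$\Lambda_\kappa$ coincides with $K_\kappa$ near $0$.

Call a set semilinear if it is a finite union of solution sets of finite systems
of strict and weak linear inequalities. This class is closed under Boolean
operations and, by Fourier--Motzkin elimination, under projections. Since the
norms are polyhedral, the graphs of $\rho,\beta,\eta,\theta$ and $f$ are
semilinear. So $K_\kappa$ is closed and semilinear, and is therefore a finite
union of convex polyhedra.

For $P$ as in (b) and $x$ near $0$, Step 1 gives $f(P(x))=\beta(P(x))$. This is
nonpositive only if $P(x)\in K$, which proves (b).

\emph{Step 3: proof of (a).} Let $f(y)>0$, let $d$ attain the minimum in
$\beta(y)$, and put $y':=y+Ad$. By (\ref{along}),
$\beta(y')\ge\beta(y)-\delta|d|=\rho(y')$. Hence $\beta(y')=\rho(y')=2\eta(y')$,
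and so $f(y')\le0$. Choose $h\in(0,1]$ with $f(y+hAd)=0$. We have
\[
\beta(y+hAd)\le\rho(y')+(1-h)\delta|d|=\beta(y)-h\delta|d|.
\]
Together with (\ref{along}) this gives
$0=f(y+hAd)\le f(y)-\frac\delta2h|d|$. Therefore
\[
y+A(hd)\in K_\kappa,\qquad
|hd|\le8\kappa f(y)\le32\kappa\dist(y,K_\kappa),
\]
and (a) follows from Lemma \ref{correct}.
\endproof

\begin{cor}\label{iff}
System (\ref{GS}) is metrically subregular at $\bar x$ if and only if there is a
finite union of convex polyhedra $\Lambda'\supseteq\Lambda$ such that
$P(x)\in\Lambda'$ has the same solutions near $\bar x$ and satisfies NNAMCQ at
$\bar x$. In particular, a set that has a description satisfying one of the
conditions in (\ref{chain}) has a description satisfying all of them.
\end{cor}
\beginproof
Necessity is Theorem \ref{collapse}. For sufficiency, the enlarged system is
metrically subregular by (\ref{chain}), and
$\dist(P(x),\Lambda')\le\dist(P(x),\Lambda)$.
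\endproof

When $\Lambda$ is convex, a simpler construction is independent of $\kappa$ and
lets us count the pieces.

\begin{thm}\label{convex}
Let $\Lambda$ be a convex polyhedron and let (\ref{GS}) be metrically subregular
at $\bar x$. Suppose that the abnormal multipliers are the nonnegative
combinations of $\zeta^1,\dots,\zeta^N$. Then the set $\Lambda'$ in
Corollary \ref{iff} can be taken to have $N+1$ pieces.
\end{thm}
\beginproof
Assume $P(\bar x)=0$ and write
$K:=T_\Lambda(0)=\{y:\langle c^i,y\rangle\le0,\ i=1,\dots,m\}$. Put
\[
\varphi(y):=\max\{0,\langle c^1,y\rangle,\dots,\langle c^m,y\rangle\},\qquad
\theta(y):=\max\{0,\langle\zeta^1,y\rangle,\dots,\langle\zeta^N,y\rangle\}.
\]
The polar of the polyhedral cone $K+\rge A$ is the cone of abnormal multipliers,
so $K+\rge A=\{y:\theta(y)=0\}$. Since $\varphi$ is Lipschitz and vanishes on
$K$, Hoffman's bound provides $C>0$ such that, for every $y$, the system
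\begin{equation}\label{lin}
\langle c^i,y+Ad\rangle\le C\theta(y),\qquad i=1,\dots,m,
\end{equation}
has a solution $d$. Define
\[
\Lambda':=\{y:\varphi(y)\le C\theta(y)\}
=K\cup\bigcup_{j=1}^N\{y:\varphi(y)\le C\langle\zeta^j,y\rangle\}.
\]
This set contains $\Lambda$ and has $N+1$ pieces.

As $\theta(y+Ad)=\theta(y)$, every solution of (\ref{lin}) has
$y+Ad\in\Lambda'$. Hoffman's bound, applied to (\ref{lin}) at $d=0$, gives a
solution with
\[
\|d\|\le C_1(\varphi(y)-C\theta(y))_+\le C_2\dist(y,\Lambda'),
\]
where $C_1$ and $C_2$ do not depend on $y$. So NNAMCQ holds by
Lemma \ref{correct}.

Finally, near $0$ we have $\dist(y,\Lambda)=\dist(y,K)\le C_3\varphi(y)$.
Lemma \ref{estimate} with $s=0$ and $\zeta=\zeta^j$ therefore gives
$C\theta(P(x))\le\frac12\varphi(P(x))$ for $x$ near $\bar x$. For such $x$, the
inclusion $P(x)\in\Lambda'$ forces $\varphi(P(x))=0$, that is,
$P(x)\in\Lambda$.
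\endproof

\section{Lower bounds for directional quasi-/pseudo-normality}

Theorem \ref{convex} keeps $P$, uses no auxiliary variables, and reaches the
strongest condition in (\ref{chain}). We now show that no piece can be saved in
general, even if all descriptions are admitted and only directional
pseudo-normality is required.

For $n\ge1$ let $S_n$ be the set of points $x=(a_0,b_0,\dots,a_n,b_n)$ with
\begin{equation}\label{Sn}
a_i\ge0,\ \ b_i\ge0\quad(i=0,\dots,n),\qquad
a_i+b_i-a_{i-1}b_{i-1}=0\quad(i=1,\dots,n).
\end{equation}
We write the inequalities as $-x\le0$, so that (\ref{Sn}) has the form
(\ref{GS}) with $\Lambda=\R_-^{2n+2}\times\{0\}^n$.

\begin{prop}\label{SnMS}
System (\ref{Sn}) is metrically subregular at $0$ and satisfies WSCMS there. Its
cone of abnormal multipliers is generated by $n$ nonnegative vectors.
\end{prop}
\beginproof
Let $x$ be near $0$ and $r:=\dist(P(x),\Lambda)$. Put $a_0':=(a_0)_+$ and
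$b_0':=(b_0)_+$. For $i\ge1$ let $\pi_i:=a'_{i-1}b'_{i-1}$, let $a_i'$ be the
projection of $a_i$ onto $[0,\pi_i]$, and let $b_i':=\pi_i-a_i'$. Then
$x'\in S_n$. The coordinates with index $0$ move by at most $r$. If those with
index $i-1$ move by $O(r)$, then $a_i+b_i=\pi_i+O(r)$. Since $a_i,b_i\ge-r$,
those with index $i$ also move by $O(r)$. This proves metric subregularity, and
WSCMS follows from Lemma \ref{estimate}.

The equation $A^*\zeta=0$ says that the multipliers of $a_0\ge0$ and $b_0\ge0$
vanish, and that for each $i\ge1$ the three constraints with index $i$ have
equal multipliers. The $n$ common values are arbitrary nonnegative numbers.
\endproof

\begin{thm}\label{lower}
Let $n\ge1$.
\begin{itemize}
\item[(a)] Every directionally pseudo-normal description of $S_n$ at $0$ has at
least $n+1$ pieces. There is a description with $n+1$ pieces and no auxiliary
variables that satisfies NNAMCQ.
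\item[(b)] Every directionally quasi-normal box description of $S_n$ at $0$ has
at least $n+1$ pieces.
\end{itemize}
\end{thm}

Say that $x\in S_n$ has \emph{level} $i$ if exactly one of $a_i,b_i$ is
positive. All coordinates with a larger index then vanish. A point of level
$i<n$ near $0$ lies on the edge of a thin wedge in $S_n$, and the two faces of
the wedge consist of points of level $i+1$. The next lemma shows that some piece
is lost on passing from the edge to one of the faces.

\begin{lemma}\label{drop}
Let $Q(w)\in\Gamma=\bigcup_j\Gamma_j$ be a description of $S_n$ at $0$. Assume
that
\begin{itemize}
\item[(P)] it is directionally pseudo-normal, or
\item[(Q)] it is directionally quasi-normal and the $\Gamma_j$ are boxes.
\end{itemize}
Put $w(x):=(x,\nu(x))$ and $I(x):=\{j:Q(w(x))\in\Gamma_j\}$. Then $0$ has an
open neighborhood $U$ with the following property. For every $x\in U$ of level
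$i<n$ there are points $x'$ of level $i+1$, arbitrarily close to $x$, with
$I(x')\subsetneq I(x)$.
\end{lemma}
\beginproof
By continuity, $I(x')\subseteq I(x)$ for $x'\in S_n$ near $x$. If the lemma
fails, there are therefore an index $i<n$ and points $x^k\to0$ of level $i$ such
that $I(x')=I(x^k)$ for all $x'$ of level $i+1$ near $x^k$. The roles of $a_i$
and $b_i$ are symmetric, so we may assume that $a_i^k=t_k\in(0,1)$ and
$b_i^k=0$. Note that $t_k\to0$. Put
\[
w^k:=w(x^k),\qquad A_k:=\nabla Q(w^k),\qquad A:=\nabla Q(\bar w),
\]
so that $A_k\to A$. After passing to a subsequence, the set $I:=I(x^k)$ and the
cones $K_j:=T_{\Gamma_j}(Q(w^k))$, $j\in I$, do not depend on $k$. Let
$K:=\bigcup_{j\in I}K_j$, and let $\ell(w)$ denote the coordinate $a_{i+1}$ of
$w$.

\emph{Step 1: two directions common to all pieces.} For $0<h<t_k$ let $x'(h)$
and $x''(h)$ be obtained from $x^k$ by replacing $(a_i,b_i,a_{i+1},b_{i+1})$
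with
\[
\big(t_k-h,\ h,\ 0,\ h(t_k-h)\big)\quad\mbox{and}\quad
\big(t_k-h,\ h,\ h(t_k-h),\ 0\big),
\]
respectively. Both points lie in $S_n$ and have level $i+1$. If $L$ is a
Lipschitz constant of $w(\cdot)$, the quotients
\[
\frac{w(x'(h))-w^k}{h},\qquad\frac{w(x''(h))-w(x'(h))}{ht_k}
\]
have norm at most $2L$. Along some sequence $h\downarrow0$ they converge to
vectors $v^k$ and $z^k$ with
\[
\|v^k\|\le2L,\qquad\|z^k\|\le2L,\qquad\ell(v^k)=0,\qquad\ell(z^k)=1.
\]
For small $h$ we have $I(x'(h))=I(x''(h))=I$. Hence $A_kv^k$ and
$A_k(v^k+t_kz^k)$ lie in every $K_j$. With $c^k:=A_kv^k/t_k$ this reads
\begin{equation}\label{common}
c^k\in K_j,\qquad c^k+A_kz^k\in K_j\qquad\mbox{for all }j\in I.
\end{equation}

\emph{Step 2: a consequence of the error bound.} By (\ref{chain}) the
description is metrically subregular, say with constant $\kappa$. Near $\bar w$
the function $\psi(w):=|a_{i+1}|-|a_ib_i|$ is $2$-Lipschitz, and it is
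nonpositive at solutions by Definition \ref{desc}(a). So
$\psi(w)\le2\kappa\dist(Q(w),\Gamma)$ near $\bar w$. Insert $w=w^k+hv$, divide
by $h$ and let $h\downarrow0$. By (F1) we obtain, for all large $k$,
\begin{equation}\label{thin}
|\ell(v)|\le t_k\|v\|+2\kappa\dist(A_kv,K)\qquad\mbox{for all }v.
\end{equation}

\emph{Step 3: a consequence of normality.} Fix $s\in K$ and a nonzero
$\zeta\in\widehat N_K(s)\cap\ker A^*$. We claim that for all large $k$,
\begin{itemize}
\item under (P), $A_k^*\zeta=0$;
\item under (Q), the rows of $A_k$ indexed by $\supp\zeta$ are linearly
dependent.
\end{itemize}
Otherwise, along a subsequence there are vectors $d^k$ with
$\langle\zeta,A_kd^k\rangle>0$ in case (P), and with $\zeta_l(A_kd^k)_l>0$ for
all $l\in\supp\zeta$ in case (Q). Since $x^k\ne0$, we may assume that
$\tau_k:=\|w^k-\bar w\|\downarrow0$ and $(w^k-\bar w)/\tau_k\to u\ne0$. For
fixed $k$,
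\[
Q(w^k+hd^k)-\big(Q(w^k)+hs\big)=h(A_kd^k-s)+o(h).
\]
By (F1) and (F3) we can choose $h_k>0$ so small that three things hold:
$h_k(1+\|d^k\|)\le\tau_k/k$; the point $s^k:=Q(w^k)+h_ks$ has
$\zeta\in\widehat N_\Gamma(s^k)$; and $r^k:=Q(w^k+h_kd^k)-s^k$ satisfies the
strict inequalities in Definition \ref{normality}(a) or (b), respectively. Then
\[
(w^k+h_kd^k-\bar w)/\tau_k\to u,\qquad(s^k-Q(\bar w))/\tau_k\to Au.
\]
Thus $\zeta\in N_\Gamma(Q(\bar w);Au)$, and with $\zeta^k:=\zeta$ we contradict
(P) or (Q). The claim follows.

\emph{Step 4: the case (P).} Letting $k\to\infty$ in (\ref{thin}) shows that
$\ell$ vanishes on each $A^{-1}K_j$. By Hoffman's bound there is $C$ with
\begin{equation}\label{hof}
|\ell(v)|\le C\dist(Av,K_j)\qquad\mbox{for all $v$ and all $j\in I$.}
\end{equation}
By (F2) there are finitely many cones $\widehat N_K(s)\cap\ker A^*$, and each is
finitely generated. So by Step 3, for large $k$ all of them lie in $\ker A_k^*$
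and are orthogonal to $c^k$. Lemma \ref{separate}, applied to $-c^k$, gives
$j\in I$ and $d$ with $Ad-c^k\in K_j$. As $K_j$ is a convex cone, we may add
either vector in (\ref{common}), and we get
\[
Ad\in K_j,\qquad Ad+A_kz^k\in K_j.
\]
By (\ref{hof}), $\ell(d)=0$ and
\[
1=\ell(d+z^k)\le C\|(A-A_k)z^k\|\le2LC\|A-A_k\|.
\]
This is false for large $k$.

\emph{Step 5: the case (Q).} Pass to a subsequence along which $z^k\to z$ and
each coordinate $c^k_l$ converges in $[-\infty,\infty]$. Let $J$ be the set of
indices with a finite limit. Define vectors $c$ and $e$ by
\[
(c_l,e_l):=(\lim_kc^k_l,\ 0)\quad(l\in J),\qquad
(c_l,e_l):=(0,\ \pm1)\quad\mbox{if }c^k_l\to\pm\infty .
\]
Each $K_j$ is a box and a cone, so $e\in K_j$ by (\ref{common}). The cone
$K_j':=T_{K_j}(e)$ is obtained from $K_j$ by replacing the factors outside $J$
with $\R$. Put $K':=\bigcup_{j\in I}K_j'=T_K(e)$. Taking limits in
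(\ref{common}) gives
\begin{equation}\label{common2}
c\in K_j',\qquad c+Az\in K_j'\qquad\mbox{for all }j\in I.
\end{equation}

We first show that
\begin{equation}\label{flat}
Av\in K'\quad\Longrightarrow\quad\ell(v)=0.
\end{equation}
Let $Av\in K_j'$. Choose $R_k\to\infty$ so slowly that $|c_l^k|/R_k\to\infty$
for all $l\notin J$, and put $\tilde v^k:=v+v^k/(t_kR_k)$. Then
$A_k\tilde v^k=A_kv+c^k/R_k$. The coordinates of this vector in $J$ converge to
those of $Av$, and the others eventually have the signs of $e$. Hence
$\dist(A_k\tilde v^k,K_j)\to0$. Moreover $t_k\|\tilde v^k\|\to0$ and
$\ell(\tilde v^k)=\ell(v)$. So (\ref{thin}) yields (\ref{flat}).

Next we show that $c$ is orthogonal to $M:=\widehat N_{K'}(s')\cap\ker A^*$ for
every $s'\in K'$. If not, choose $\zeta\in M$ with $\langle\zeta,c\rangle\ne0$
and with the fewest nonzero entries. The form of $K'$ gives
$\supp\zeta\subseteq J$. By (F1), $\widehat N_{K'}(s')$ is a regular normal cone
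of $K$, so Step 3 applies to $\zeta$. For large $k$ it provides unit vectors
$\xi^k$ with $\supp\xi^k\subseteq\supp\zeta$ and $A_k^*\xi^k=0$. In particular
$\langle\xi^k,c^k\rangle=0$. A cluster point $\xi$ satisfies
\[
\xi\ne0,\qquad\supp\xi\subseteq\supp\zeta,\qquad A^*\xi=0,\qquad
\langle\xi,c\rangle=0.
\]
Among the ratios $\zeta_l/\xi_l$, $l\in\supp\xi$, let $\alpha$ be one of least
modulus. The vector $\zeta-\alpha\xi$ has smaller support than $\zeta$, and its
nonzero entries have the same signs as those of $\zeta$. Since
$\widehat N_{K'}(s')$ is a box and a cone, $\zeta-\alpha\xi\in M$. But
$\langle\zeta-\alpha\xi,c\rangle=\langle\zeta,c\rangle\ne0$, contrary to the
choice of $\zeta$.

Lemma \ref{separate} now gives $j\in I$ and $d$ with $Ad-c\in K_j'$. By
(\ref{common2}), both $Ad$ and $A(d+z)$ lie in $K_j'$. So (\ref{flat}) yields
$\ell(z)=0$, whereas $\ell(z)=1$.
\endproof

\par\noindent{\bf Proof of Theorem \ref{lower}.}\ \
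Start from a point $x^0\in U$ of level $0$ and apply Lemma \ref{drop} $n$ times.
We obtain points $x^0,\dots,x^n\in S_n\cap U$ with
\begin{equation}\label{flag}
I(x^0)\supsetneq I(x^1)\supsetneq\dots\supsetneq I(x^n)\ne\emptyset .
\end{equation}
So there are at least $n+1$ pieces, in both (a) and (b). The description with
$n+1$ pieces comes from Proposition \ref{SnMS} and Theorem \ref{convex}.
\endproof

The sequences in Step 3 satisfy $(s^k-Q(\bar w))/\tau_k\to Au$. Hence the
theorem also holds for the directional conditions as formulated in \cite{BCH},
where this convergence is part of the definition.

\begin{remark}\rm
Two restrictions in Theorem \ref{lower} cannot simply be dropped.

(i) The Lipschitz property of $\nu(\cdot)$ cannot be replaced by a bound
$\|\nu(x)-\bar\nu\|\le L\|x-\bar x\|$. The system
\[
a_0\ge0,\qquad0\le\nu\le b_0,\qquad a_1=a_0\nu,\qquad b_1=a_0(b_0-\nu)
\]
has one piece and linearly independent gradients at $0$. Its solution set
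projects onto $S_1$, and $|\nu|\le\|x\|$ at every solution.

(ii) Quasi-normality depends on the coordinates of $\Y$, and (b) needs pieces
that are aligned with them. Let $T$ be an invertible matrix with positive
entries, and apply $(T^*)^{-1}$ to both $P$ and $\Lambda$ in (\ref{Sn}). By
Proposition \ref{SnMS}, all entries of a nonzero abnormal multiplier of the new
system are positive. The inequalities in Definition \ref{normality}(b) would
then give $\langle\zeta,r^k\rangle\ge(\min_l\zeta_l)\|r^k\|>0$, contrary to
Lemma \ref{estimate}. So this system, which has one piece, is directionally
quasi-normal.
\end{remark}

The number $N$ in Theorem \ref{convex} can be exponential in the number of
inequalities. If $P$ is kept, exponential growth cannot be avoided. For
$x=(a,b,y,r,t)\in\R^n\times\R^n\times\R^n\times\R\times\R$ let
\begin{gather*}
P(x):=(r,z_0,z,y),\qquad z_0:=\|a\|^2+\|b\|^2+rt^2,\qquad
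z_i:=a_i^2-b_i^2\quad(i=1,\dots,n),\\
\Lambda:=\Big\{(r,z_0,z,y):\ r\ge0,\ \ -y\le z\le y,\ \
\sum_{i=1}^ny_i\le z_0\Big\}.
\end{gather*}

\begin{prop}\label{exp}
This system of $2n+2$ inequalities is metrically subregular at $0$. Suppose that
$\Gamma$ is a union of $p$ convex polyhedra and that the system $P(x)\in\Gamma$,
with the same $P$, has the same solutions near $0$ and is directionally
pseudo-normal at $0$. Then $p\ge2^{n-1}$.
\end{prop}
\beginproof
Replacing $r$ by $r_+$ changes $x$ and $P(x)$ by $O(\dist(P(x),\Lambda))$.
Afterwards $\|z\|_1\le z_0$, so the linear system for $y$ is consistent.
Hoffman's bound then gives metric subregularity.

We may replace $\Gamma$ by $T_\Gamma(0)$, so its pieces $\Gamma_j$ are cones.
Let $D:=\{(r,z_0,z):r>0,\ \|z\|_1\le z_0\}$. Every point of $D\times\R^n$ near
$0$ equals $P(x)$ for some $x$ near $0$. Indeed, take $t=0$,
$a_i^2=(z_i)_++\varepsilon$ and $b_i^2=(-z_i)_++\varepsilon$, where
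$\varepsilon=(z_0-\|z\|_1)/(2n)$. Hence the cones $\Gamma$ and $\Lambda$ agree
on $D\times\R^n$.

For $\sigma\in\{-1,1\}^n$ put $\ell_\sigma:=\langle\sigma,z\rangle-z_0$ and
\[
F_\sigma:=\Big\{(r,z_0,z,y):\ r>0,\ \ y_i=\sigma_iz_i>0\ \ (i=1,\dots,n),\ \
z_0=\sum_{i=1}^ny_i\Big\}\subseteq\Gamma .
\]
The set $F_\sigma$ is relatively open in a subspace $V_\sigma$ of dimension
$n+1$, on which $\ell_\sigma=0$. Regarded as a vector, $\ell_\sigma$ lies in
$\ker A^*$. On the curve $a=b=y=0$, $r=-t^2$, $t>0$, whose direction $u$ at $0$
has $Au=0$, we have $\ell_\sigma(P(x))=t^4>0$. If $\ell_\sigma$ were a regular
normal to $\Gamma$ at some $s\in F_\sigma$, this curve and the points $s^k=s/k$
would violate directional pseudo-normality. By (F2), each point of $F_\sigma$
therefore lies in a piece on which $\ell_\sigma$ takes a positive value. There
are finitely many pieces, so one such piece contains a nonempty relatively open
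subset of $F_\sigma$. We say that it \emph{serves} $\sigma$.

Suppose that $\Gamma_j$ serves both $\sigma$ and $\sigma'\ne\sigma$. Let $\pi$
be the projection onto the coordinates $(r,z_0,z)\in\R^{n+2}$. The convex set
$\pi\Gamma_j$ contains a relatively open subset of the hyperplane
$\ell_\sigma=0$. It also contains points on both sides of this hyperplane,
because $\ell_\sigma<0$ on $F_{\sigma'}$. So $\pi s$ is interior to
$\pi\Gamma_j$ for some $s\in F_\sigma\cap\Gamma_j$. The fiber of $\Gamma_j$ over
an interior point meets the relative interior of $\Gamma_j$, and so has
dimension $\dim\Gamma_j-(n+2)$. The fiber over $\pi s$ is $\{s\}$, since this is
true for $\Lambda$ and $\pi s\in D$. Thus $\dim\Gamma_j=n+2$, and
\[
\dim(V_\sigma\cap V_{\sigma'})\ge2(n+1)-(n+2)=n.
\]
The left side equals $n+1$ minus the number of positions in which $\sigma$ and
$\sigma'$ differ. So they differ in exactly one position. The $2^{n-1}$ vectors
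$\sigma$ with an even number of negative entries are therefore served by
distinct pieces.
\endproof

\section{Consequences for complementarity and KKT systems}

In \cite[Section 5]{BYZ} the directional conditions are made explicit for
complementarity systems. We now show that this class is rich enough to certify
every error bound for a $C^1$ system
\begin{equation}\label{NLP}
g(x)\le0,\qquad h(x)=0,\qquad\mbox{where } g:\X\to\R^m.
\end{equation}
Let $\bar x$ be a solution, $B:=\nabla g(\bar x)$ and $E:=\nabla h(\bar x)$.
Consider
\begin{equation}\label{CS}
B^*\nu+E^*h(x)=0,\qquad0\le\nu\perp\nu-g(x)\ge0 .
\end{equation}
This is the stationarity condition for the squared infeasibility measure studied
in \cite{AHPS}, with the derivatives frozen at $\bar x$. Below we use the fact
that every limiting normal $(\gamma,\gamma')$ to $\Omega$ has
$\gamma\gamma'\ge0$; see, e.g., \cite[Lemma 5.1]{BYZ}.

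\begin{thm}\label{mpairs}
System (\ref{CS}) is always pseudo-normal at $(\bar x,0)$. It is a description
of the solution set of (\ref{NLP}) at $\bar x$ if and only if (\ref{NLP}) is
metrically subregular at $\bar x$.
\end{thm}
\beginproof
Write (\ref{CS}) as $Q(x,\nu)\in\Gamma$. Let $\zeta=(\xi,\gamma,\gamma')$ be an
abnormal multiplier, whose parts belong to the equation, to $\nu$ and to
$\nu-g(x)$. Then
\[
E^*E\xi-B^*\gamma'=0,\qquad B\xi+\gamma+\gamma'=0 .
\]
Multiplying the first equation by $\xi$ and using the second gives
\[
\|E\xi\|^2+\langle\gamma,\gamma'\rangle+\|\gamma'\|^2=0 .
\]
All three terms are nonnegative. So $E\xi=0$, $\gamma'=0$ and $\gamma=-B\xi$,
and $\langle\zeta,Q(x,\nu)\rangle$ vanishes identically. If
$\zeta^k\in\widehat N_\Gamma(s^k)$ and $\zeta^k\to\zeta$, then by (F3) $s^k$
vanishes on $\supp\zeta$ for large $k$. Hence
$\langle\zeta,Q(x,\nu)-s^k\rangle=0$ for all $(x,\nu)$, and pseudo-normality
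holds.

Write (\ref{NLP}) in the form (\ref{GS}) with $P=(g,h)$.
Definition \ref{desc}(b) holds with $\nu(x)=0$. Suppose that (\ref{NLP}) is
metrically subregular, and let $(x,\nu)$ solve (\ref{CS}). Then $\nu=g(x)_+$. If
$s$ is the projection of $P(x)$ onto $\Lambda$, the vector
$v:=P(x)-s=(\nu,h(x))$ lies in $N_\Lambda(s)\cap\ker A^*$. For $x$ near
$\bar x$, Lemma \ref{estimate} gives $\|v\|^2\le\frac12\|v\|^2$. So $x\in S$,
and (\ref{CS}) is a description.

Conversely, suppose that (\ref{CS}) is a description. It is metrically
subregular by (\ref{chain}). Hence for $x$ near $\bar x$,
\[
\dist(x,S)\le\kappa\dist(Q(x,0),\Gamma)
\le\kappa\big(\|E^*h(x)\|+\|g(x)_+\|\big),
\]
which is the error bound for (\ref{NLP}).
\endproof

\begin{thm}\label{npairs}
Every directionally quasi-normal complementarity description of $S_n$ at $0$ has
at least $n$ pairs, and hence at least $2^n$ branches. There is a
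complementarity description with $n$ pairs that satisfies NNAMCQ.
\end{thm}
\beginproof
Take as pieces the $2^q$ branches, obtained by choosing one half-axis of
$\Omega$ for each pair. Then $I(x)$ has $2^{q(x)}$ elements, where $q(x)$ is the
number of pairs that equal $(0,0)$ at $w(x)$. By (\ref{flag}),
\[
q\ge q(x^0)>q(x^1)>\dots>q(x^n)\ge0,
\]
so $q\ge n$.

For the second claim we use the slack variable form of a vanishing constraint,
as in Achtziger and Kanzow \cite{AK}. Require $a_0\ge0$, $b_0\ge0$ and, for
$i=1,\dots,n$,
\[
a_i+b_i-a_{i-1}b_{i-1}=0,\qquad-b_i-\nu_i\le0,\qquad0\le a_i\perp\nu_i\ge0 .
\]
Each $x\in S_n$ solves this system with $\nu=0$. Conversely, every solution has
$b_i\ge0$, by induction on $i$. This is clear if $\nu_i=0$, and otherwise
$a_i=0$ and $b_i=a_{i-1}b_{i-1}\ge0$. So we have a description.

Consider an abnormal multiplier at $0$. Its entries for $a_0\ge0$ and $b_0\ge0$
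vanish. Let $\xi_i$, $\mu_i$ and $(\gamma_i,\gamma_i')$ be its entries for the
three displayed constraints. Then $\xi_i+\gamma_i=0$, $\xi_i=\mu_i$ and
$\gamma_i'=\mu_i$. Hence $0\le\gamma_i\gamma_i'=-\mu_i^2$, and the multiplier is
zero.
\endproof

\begin{cor}\label{qm}
Let $q_m$ be the least number such that the solution set of every metrically
subregular $C^1$ system (\ref{NLP}) with $m$ inequalities has a directionally
quasi-normal complementarity description with at most $q_m$ pairs. Then
\[
\lfloor m/2\rfloor-1\le q_m\le m .
\]
The same bounds hold for pseudo-normality and for directional pseudo-normality.
\end{cor}
\beginproof
The upper bound is Theorem \ref{mpairs}. The lower bound is trivial for $m<4$.
Otherwise apply Theorem \ref{npairs} with $n=\lfloor m/2\rfloor-1$, adding an
inactive inequality if $m$ is odd.
\endproof

By Lemma \ref{estimate}, WSCMS is necessary for metric subregularity when
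$\Lambda$ is convex. The last example shows that it is not necessary for KKT
systems. So Theorem \ref{collapse} covers KKT systems that satisfy none of the
sufficient conditions in (\ref{chain}).

\begin{example}[the KKT error bound holds but WSCMS fails]\rm
Consider the problem of minimizing
$\frac12z_1^2+2z_1z_2+\frac12(z_2-t^2)^2$ over $t\in\R$ and $z\in\R^2_+$. With
$x=(t,z_1,z_2,\mu_1,\mu_2)$, its KKT system is
$P(x)\in\Lambda:=\{0\}^3\times\Omega^2$, where
\[
P(x)=\big(-2t(z_2-t^2),\ z_1+2z_2-\mu_1,\ 2z_1+z_2-t^2-\mu_2,\
z_1,\ \mu_1,\ z_2,\ \mu_2\big).
\]
Let $r$ be the largest of $|P_2(x)|$, $|P_3(x)|$ and $|\min\{z_i,\mu_i\}|$,
$i=1,2$. Then $r=O(\dist(P(x),\Lambda))$. From $z_2\ge-r$ we get
$\mu_1\ge z_1-3r$, and so $|z_1|\le4r$. Hence $|\mu_2-(z_2-t^2)|\le9r$ and
\[
|z_2-t^2|=|\min\{z_2,z_2-t^2\}|\le10r .
\]
So $x$ is within $O(r)$ of the solution $(t,0,t^2,2t^2,0)$, and the system is
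metrically subregular at $0$.

For $t>0$ put $\alpha:=t^2/19$ and
\[
x(t):=(t,10\alpha,-3\alpha,2\alpha,-\alpha),\qquad
s(t):=(0,0,0,10\alpha,0,0,0).
\]
The vector $\zeta:=(0,2,-1,0,2,-3,-1)$ satisfies $A^*\zeta=0$ and
$\zeta\in\widehat N_\Lambda(s(t))$, and
\[
P(x(t))-s(t)=\alpha\,(44t,2,-1,0,2,-3,-1).
\]
The points $x(t)$ are infeasible. As $t\downarrow0$ we have
$x(t)/t\to u:=(1,0,0,0,0)$ and $s(t)/t\to0=Au$. Thus WSCMS fails, with the
multiplier $\zeta/\|\zeta\|$.
\end{example}

\begin{remark}\rm
We have not closed the factor of two in Corollary \ref{qm}. We also do not know
whether every metrically subregular complementarity or KKT system has a
directionally quasi-normal description that is again of complementarity form.
Theorem \ref{collapse} provides one whose pieces are general polyhedra.
\end{remark}

\end{document}
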